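# On the limits of the linear fused Gromov-Wasserstein distance: a sharp lower bound for all reference graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The `linearFGW` distance of Nguyen and Tsuda approximates the fused Gromov-Wasserstein distance (`FGW`) by transporting every graph to a common reference. We determine how accurate it can be in the worst case. We consider simple $n$-node graphs with adjacency matrices, uniform node weights and constant features, so that `FGW` takes values in $[0,\alpha]$, where $\alpha>0$ is the trade-off parameter.

For every $\varepsilon>0$ and all large $n$, we construct a data set with the following property. Whatever reference and transport plans are chosen afterwards, some two graphs that differ in $O_\varepsilon(1)$ edges are embedded at least as far apart, up to $\alpha\varepsilon$, as some two graphs at `FGW` distance at least $\alpha(1/2-\varepsilon)$. The constant $1/2$ is optimal, and the result holds simultaneously for any fixed number of references.

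It follows that the best worst-case additive error tends to $\alpha/4$. For plans that do not split reference nodes it tends to $\alpha/2$, which a one-node reference already achieves. If `FGW` is never underestimated, the best worst-case relative error is $\Theta(n^2)$. The obstruction is topological, and it does not apply to general Euclidean embeddings.

## 1 Introduction

Kernel methods for graphs need a dissimilarity that reflects structure and gives a positive semi-definite kernel. Optimal transport (OT) supplies natural dissimilarities, among them the fused Gromov-Wasserstein distance [2], which matches node features and edges together. However, `FGW` does not in general give a valid kernel, and it requires one optimization for every pair of graphs.

Nguyen and Tsuda [1] addressed both problems with `linearFGW`. Each graph is coupled once to a reference graph, its features and edges are projected onto the reference, and the projections are compared in Euclidean distance. They state an error bound in terms of the distances to the reference and the diameters of the two graphs. They recommend the barycenter of the data as the reference, and suggest learning a better one.

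Their bound does not become small when the two graphs are nearly identical. This leaves two questions: 1) can a large enough reference, adapted to the data, keep similar graphs close and distant graphs apart? 2) what is the smallest error that any reference can guarantee? There is some reason for optimism. In the Wasserstein case, a suitable continuous reference gives a Hölder continuous embedding [7]. Moreover, a reference with many nodes can pass gradually from one alignment to another, which a permutation cannot.

We answer the first question negatively and the second with asymptotically sharp constants. For simple $n$-node graphs with uniform weights and constant features, we prove the following as $n\to\infty$.

1. No fixed number of references can separate, by a constant margin, the pairs that differ in boundedly many edges from the pairs at distance nearly $\alpha/2$ (Theorem 1). For graphs of density $1/2$, the value $\alpha/2$ is the cost of the product coupling, that is, of not aligning them at all.
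2. The optimal worst-case additive error tends to $\alpha/4$, and to $\alpha/2$ for plans that do not split reference nodes (Corollary 5).
3. If `linearFGW` is at least a fixed positive multiple of `FGW`, then changing a single edge can move the embedding by a constant. The optimal relative error without underestimation is therefore $\Theta(n^2)$ (Corollary 6).

The data set is fixed before the reference, the reference may have any size, and the plans need not be optimal. The lower bounds thus cover barycenters, learned references, and entropic or proximal solvers. They are asymptotic statements about dense graphs, with large constants, and they do not conflict with the empirical results of [1].

Section 2 reviews related work. Section 3 states the lower bound and the lemmas behind it, Section 4 derives the optimal errors, and Section 5 lists open problems. All proofs are in the Appendix.

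## 2 Related Work

### 2.1 Linear Optimal Transport for Graphs

Linear OT was introduced by Wang et al. [3]. Beier et al. [4] defined a linear Gromov-Wasserstein distance and bounded it above by the sum of the distances to the reference. Wilson et al. [5] computed exactly what is lost in the barycentric projection of [1]. Recently, Nguyen et al. [6] linearized a spectral OT distance between graphs. For optimal permutation alignments, they bound the error by twice the smaller distance to the reference. None of these upper bounds tends to zero when two inputs approach each other away from the reference. We know of no earlier lower bound for `linearFGW` that is sharp over all references.

### 2.2 Canonical Forms and Euclidean Embeddings

When all plans are permutations, the embedding is a canonical labeling. Dong et al. [8] studied the instability that such labelings cause in graph neural networks.

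The closest result to ours is by Dym et al. [9]. They proved by topological arguments that point clouds in dimension at least two have no continuous canonicalization under permutations. They also showed that averaging over suitably weighted labelings restores continuity. A plan from a large reference can encode such a weighted family, so their impossibility theorem does not cover our setting. We show that weighting does not rescue the edge projection, and we find the exact asymptotic size of the jump.

Lower bounds for arbitrary Euclidean embeddings of quotient spaces were proved by Khot and Naor [10] and, for weighted graphs, by Blum-Smith et al. [11]. Theorem 1 cannot follow from a bound of this kind, because its conclusion is false for general Euclidean embeddings (Proposition 7).

### 2.3 Origins of the Techniques

Our starting point resembles the argument of Longuet-Higgins [12] that an eigenvector which changes sign around a loop forces a degeneracy inside it. We amplify this with the Lusternik-Schnirelmann cup-length argument and the transfer for finite coverings; see [13] for the topology used. The idea that weak local agreement leads to a covering space appears in the work of Dikstein and Dinur [14] on agreement testing. Approximating a mean vector by a short sample is Maurey's empirical method.

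## 3 Lower Bound for Graphs: A Hard Data Set for Every Reference

Fix $\alpha\in(0,1]$. Let $\mathfrak G_n$ be the set of simple graphs on $n$ nodes, up to isomorphism. Each is regarded as a measure graph with its adjacency matrix $\mathbf A^G$, the uniform measure $\mu$, and all node features zero. We write $\mathrm{ed}(G,H)$ for the least number of edge insertions and deletions that make $G$ isomorphic to $H$.

### 3.1 `FGW` and `linearFGW`: Distances as Correlations

As in [1], we use the squared loss and take no root:

$$\mathrm{FGW}_\alpha(G,H)=\alpha\min_{\pi\in\Pi(\mu,\mu)}\sum_{u,v,u',v'}\big|\mathbf A^G_{uu'}-\mathbf A^H_{vv'}\big|^2\pi_{uv}\pi_{u'v'},$$

where $\Pi$ denotes the set of couplings. Permutation couplings give $\mathrm{FGW}_\alpha(G,H)\le 2\alpha\,\mathrm{ed}(G,H)/n^2$.

**Definition 1 (Linearization).** A *linearization* of $\mathcal D\subseteq\mathfrak G_n$ consists of a reference measure graph with positive node weights $\sigma=(\sigma_1,\dots,\sigma_K)$ and a plan $\pi^G\in\Pi(\sigma,\mu)$ for every $G\in\mathcal D$. It defines

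$$T_G(k,l)=\frac1{\sigma_k\sigma_l}\sum_{u,u'}\pi^G_{ku}\pi^G_{lu'}\mathbf A^G_{uu'},\qquad 
\mathrm{linearFGW}_\alpha(G,H)=\alpha\sum_{k,l}\sigma_k\sigma_l\,|T_G(k,l)-T_H(k,l)|^2 .$$

It is *non-splitting* if every row of every plan has exactly one nonzero entry.

The plan is chosen for one labeling of $G$ and carried to the others by isomorphisms, which leaves $T_G$ unchanged. With optimal plans this is the distance of [1], whose feature term vanishes here. The weights $\sigma_k\sigma_l$ are absent from the displayed definition in [1], but the proofs there use them, and they put the two distances on the same scale.

Let $W_G=2\mathbf A^G-1$ and $\Phi_G=2T_G-1$, entrywise. We view $\Phi_G$ as a vector of norm at most one in $L^2(\sigma\otimes\sigma)$. For $\pi\in\Pi(\mu,\mu)$, put

$$Q(G,H;\pi)=\sum_{u,v,u',v'}W_G(u,u')\,W_H(v,v')\,\pi_{uv}\pi_{u'v'} .$$

Then

$$\mathrm{FGW}_\alpha(G,H)=\frac\alpha2\Big(1-\max_\pi Q(G,H;\pi)\Big),\qquad \mathrm{linearFGW}_\alpha(G,H)=\frac\alpha4\|\Phi_G-\Phi_H\|^2. \tag{1}$$

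Draw $k\sim\sigma$, and then draw $u$ and $v$ independently from the normalized $k$-th rows of $\pi^G$ and $\pi^H$. The law $\pi^{GH}$ of $(u,v)$ lies in $\Pi(\mu,\mu)$, and expanding the sums gives

$$\langle\Phi_G,\Phi_H\rangle=Q(G,H;\pi^{GH}). \tag{2}$$

In a non-splitting linearization, $\|\Phi_G\|=1$ for all $G$. In that case (1) and (2) show that $\mathrm{linearFGW}_\alpha\ge\mathrm{FGW}_\alpha$.

### 3.2 Main Result: Boundedly Many Edits Suffice

**Theorem 1.** *Let $0<\varepsilon<1/2$ and let $R\ge1$ be an integer. There is an integer $t\le\exp\exp\big(O((R/\varepsilon)^7)\big)$ such that, for all sufficiently large $n$, some data set $\mathcal D_n\subseteq\mathfrak G_n$ of at most $n^t$ graphs has the following property. For any $R$ linearizations of $\mathcal D_n$, there are $G,G',H\in\mathcal D_n$ such that:*

1. *$\mathrm{ed}(G,G')\le t$, and hence $\mathrm{FGW}_\alpha(G,G')\le 2\alpha t/n^2$;*
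2. *$\mathrm{FGW}_\alpha(G,H)\ge\alpha(1/2-\varepsilon)$;*
3. *in each of the $R$ linearizations,*
$$\mathrm{linearFGW}_\alpha(G,G')\ge\mathrm{linearFGW}_\alpha(G,H)-\alpha\varepsilon .$$

The same triple works for all $R$ linearizations, so taking their minimum, maximum or average does not help. In every non-splitting one, we obtain $\mathrm{linearFGW}_\alpha(G,G')\ge\alpha(1/2-2\varepsilon)$.

### 3.3 Construction of the Data Set

Let $p$ be a prime and $r$ a positive integer, and put $\zeta=e^{2\pi\mathrm i/p}$. Let $\mathbb D\subset\mathbb C$ be the closed unit disc. The group $\Gamma=\mathbb Z_p^r$ acts on $X=\mathbb D^r$ by $(gx)_i=\zeta^{g_i}x_i$. Define

$$\Gamma_x=\{g\in\Gamma:\ g_i=0\text{ whenever }|x_i|>1/3\}.$$

We construct a random family of graphs $(G_x)_{x\in X}$.

**Nodes.** Let $m=\lfloor n/p^r\rfloor$. The node set is $\Gamma\times[m]$, together with fewer than $p^r$ extra nodes. The group translates the first coordinate and fixes the extra nodes. We write this action as $g+v$.

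**Active pairs.** For $1\le u<u'\le m$ and $h\in\Gamma$, the *orbit* $e=(u,u',h)$ consists of the $p^r$ pairs $\{(g,u),(g+h,u')\}$ with $g\in\Gamma$. These pairs are called active. All other pairs are non-edges.

**Sectors.** Give the orbits distinct radii $\tau_e\in(0,1/3)$ and distinct angles $\vartheta_e\in[0,2\pi/p)$. For $z\in\mathbb D$, let $\sec_e(z)=*$ if $|z|\le\tau_e$. Otherwise let $\sec_e(z)$ be the $j\in\mathbb Z_p$ for which

$$\arg z-\vartheta_e\in[2\pi j/p,\ 2\pi(j+1)/p)\pmod{2\pi}.$$

Apply $\sec_e$ to points of $X$ coordinatewise. With the convention $*+j=*$, we have $\sec_e(gx)=\sec_e(x)+g$.

**Edges.** Choose independent uniformly random functions $s_e:(\mathbb Z_p\cup\{*\})^r\to\{\pm1\}$. Define $G_x$ on the orbit $e=(u,u',h)$ by

$$W_{G_x}\big((g,u),(g+h,u')\big)=s_e\big(\sec_e(x)-g\big).$$

Three properties hold for every choice of the $s_e$.

- **(P1)** The map $v\mapsto g+v$ is an isomorphism from $G_x$ to $G_{gx}$.
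- **(P2)** For all $x'$ in a neighborhood of $x$, the graphs $G_{x'}$ and $G_x$ differ in at most $2rp^r$ pairs. Indeed, since the radii and the angles are distinct, at most two of the maps $\sec_e$ fail to be locally constant at a given point of $\mathbb D$.
- **(P3)** The list $(\sec_e(x))_e$, which determines $G_x$, takes at most $(pn^4)^r$ values. Indeed, each disc is cut by at most $n^2/2$ circles and $pn^2/2$ rays.

The data set will be the union of $J$ such families $(G^j_x)_{x\in X}$, $j\in[J]$. For a coupling $\pi\in\Pi(\mu,\mu)$, let

$$m_h(\pi)=\sum_{v\in\Gamma\times[m]}\pi_{h+v,\,v}$$

be the mass that it places on translation by $h$.

**Lemma 2.** *Fix $p,r,J$ and $\varepsilon>0$. For all sufficiently large $n$, the $J$ families can be chosen so that for all $x,y\in X$, all $\pi\in\Pi(\mu,\mu)$ and all $j\ne l$,*

$$Q(G^j_x,G^j_x;\pi)\le\max_{h\in\Gamma_x}m_h(\pi)+\frac\varepsilon4,\qquad |Q(G^j_x,G^l_y;\pi)|\le\frac\varepsilon4 .$$

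The proof is in Appendix A.1. By (2), nearby graphs of one family can have substantially positively correlated embeddings only if the induced coupling places substantial mass on a *single* translation in $\Gamma_x$. Spreading the mass over many translations does not help, even if all of them are automorphisms. The reason is that the edge projection transports the two endpoints of an edge independently.

### 3.4 A Topological Obstruction

We next show that such concentration cannot hold everywhere on $X$. The map $x\mapsto w=(x_1^p,\dots,x_r^p)$ identifies $X/\Gamma$ with $B=\mathbb D^r$. Let $C_i=\{w\in B:|w_i|>(2/3)^p\}$.

**Lemma 3.** *There is no open cover $U_1,\dots,U_r$ of $B$ for which each $U_i$ has a finite covering space $Y_i\to U_i$, with an action of $\mathbb Z_p$ by deck transformations, satisfying both conditions below.*

1. *Every fiber has at least one and fewer than $p$ orbits.*
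2. *On the part of $Y_i$ above $U_i\cap C_i$ there is a continuous complex function $\xi$ such that $\xi(j\cdot o)=\zeta^j\xi(o)$ and $\xi(o)^p=w_i/|w_i|$ for every point $o$ above $w$.*

The proof is in Appendix A.2. The next lemma is the main step. Its constants depend neither on the cover nor on the probability space, and this is why Theorem 1 holds for references of any size.

**Lemma 4.** *For every $\delta\in(0,1)$ there are a prime $p$ and an integer $r$, both at most $\exp(O(\delta^{-7}))$, with the following property. Let $O_1,\dots,O_N$ be an open cover of $X$, and let $\gamma_1,\dots,\gamma_N$ be $\Gamma$-valued random variables on a common probability space. Then there are $a,b\in[N]$, $g,g'\in\Gamma$ and $x\in gO_a\cap g'O_b$ such that*

$$\Pr\big[(\gamma_a+g)-(\gamma_b+g')=h\big]<\delta\qquad\text{for all }h\in\Gamma_x .$$

The difficulty is that agreement with probability $\delta$ is not transitive. In Appendix A.3 we extract from it a bounded list of clusters at each point, and show that these clusters would form the covering spaces excluded by Lemma 3. Theorem 1 is deduced from Lemmas 2 and 4 in Appendix A.4.

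## 4 Optimal Approximation Errors

The proofs for this section are in Appendix A.5.

### 4.1 Additive Error

The *error* of a linearization of $\mathfrak G_n$ is $\max_{G,H}|\mathrm{FGW}_\alpha(G,H)-\mathrm{linearFGW}_\alpha(G,H)|$.

**Corollary 5.** *As $n\to\infty$:*

1. *the infimum of the error over all linearizations tends to $\alpha/4$;*
2. *the infimum over non-splitting linearizations tends to $\alpha/2$;*
3. *the error of the one-node reference tends to $\alpha/2$.*

*Moreover, the constant $1/2$ in claim 2 of Theorem 1 cannot be increased.*

The upper bounds in the first two claims use a very large edgeless reference, for which every plan is optimal. The limits are therefore unchanged if plans must be optimal and ties may be broken freely.

### 4.2 Relative Error

**Corollary 6.** *For every $c>0$ there is $c'>0$ such that the following holds for all large $n$. If a linearization of $\mathfrak G_n$ satisfies $\mathrm{linearFGW}_\alpha\ge c\,\mathrm{FGW}_\alpha$ on all pairs, then some two graphs that differ in one edge have $\mathrm{linearFGW}_\alpha\ge c'\alpha$.*

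*Among linearizations with $\mathrm{linearFGW}_\alpha\ge\mathrm{FGW}_\alpha$, the infimum of*

$$\max_{G\neq H}\ \frac{\mathrm{linearFGW}_\alpha(G,H)}{\mathrm{FGW}_\alpha(G,H)}$$

*is $\Theta(n^2)$.*

The order $n^2$ is also attained by sending all graphs to mutually orthogonal unit vectors.

### 4.3 Comparison with Other Euclidean Embeddings

These losses are not forced by the requirement of a valid kernel. A simple variant of bit sampling [15] separates the two kinds of pairs in Theorem 1. We make no claim that it is efficiently computable.

**Proposition 7.** *There are maps $\Psi_n$ from $\mathfrak G_n$ to Euclidean unit vectors such that*

$$\|\Psi_n(G)-\Psi_n(H)\|^2\le 2\,\mathrm{ed}(G,H)\,(\ln n)^2/n$$

*for all $G,H$. For each fixed $\varepsilon>0$, they also satisfy $\|\Psi_n(G)-\Psi_n(H)\|^2\ge2-o(1)$ uniformly over the pairs with $\mathrm{FGW}_\alpha(G,H)\ge\alpha\varepsilon$.*

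## 5 Conclusion and Future Work

We have found the asymptotic worst-case accuracy of `linearFGW` on simple graphs, over all references and plans. An error guarantee that tends to zero must restrict the class of graphs, since enlarging or learning the reference is not enough.

Three questions remain open. First, our bound on $t$ is doubly exponential, and we do not know whether $t=1$ suffices in Theorem 1 when $R=1$. Second, if every optimal plan is required to be unique, our results place the best additive error asymptotically between $\alpha/4$ and $\alpha/2$ but do not determine it. Third, our graphs are dense, and it would be useful to know the corresponding limits for bounded-degree graphs such as molecules.

## A Appendix

### A.1 Proof of Lemma 2

Choose the functions $s_e$ independently for the $J$ families, using the same sectors for all of them.

**Expectations.** Fix $\pi$, and let $(w,v)$ and $(w',v')$ be independent samples from it. Then $Q(G,H;\pi)$ is the mean of $W_G(w,w')W_H(v,v')$. The pair $\{v,v'\}$ is inactive with probability at most $3|\Gamma|/n$, counting $v=v'$ as inactive.

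If $\{v,v'\}$ is active and $G,H$ belong to different families, the product has expectation zero over the random signs. Hence

$$|\mathbb E\,Q(G^j_x,G^l_y;\pi)|\le3|\Gamma|/n .$$

Now let $G=H=G^j_x$, and let $\{v,v'\}$ lie in the orbit $e$. The product has expectation zero unless $\{w,w'\}$ also lies in $e$. This can happen in two ways.

- We have $(w,w')=(h+v',h+v)$ for some $h$. Since $w$ and $v'$ are independent and uniform, this has probability at most $|\Gamma|/n$.
- We have $(w,w')=(h+v,h+v')$ for some $h$. For a given $h$, this has probability at most $m_h(\pi)^2$. The expectation of the product is one if $\sec_e(x)-h=\sec_e(x)$, and zero otherwise. Since $\tau_e<1/3$, this equality forces $h\in\Gamma_x$.

As $\sum_hm_h(\pi)\le1$, we obtain

$$\mathbb E\,Q(G^j_x,G^j_x;\pi)\le\max_{h\in\Gamma_x}m_h(\pi)+4|\Gamma|/n .$$

**Concentration.** Define $Q(G,H;\pi,\pi')$ by drawing the second sample from another coupling $\pi'$. This is bilinear in $(\pi,\pi')$. It depends on at most $n^2/|\Gamma|$ of the independent functions $s_e$. Changing one of them changes at most $2|\Gamma|$ entries of each sign matrix, and so changes $Q$ by at most $8|\Gamma|/n^2$. The bounded differences inequality [16] gives

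$$\Pr\big[|Q-\mathbb EQ|>\lambda\big]\le2\exp\!\Big(-\frac{\lambda^2n^2}{32|\Gamma|}\Big).$$

Take $\lambda=\varepsilon/8$. By (P3), there are at most $J^2(pn^4)^{2r}(n!)^2=e^{O(n\log n)}$ choices of two graphs and two permutation couplings. For large $n$, some choice of signs therefore gives $|Q-\mathbb EQ|\le\varepsilon/8$ for all of them.

By Birkhoff's theorem, every coupling is a convex combination of permutation couplings. Since $Q-\mathbb EQ$ is bilinear, the bound extends to all $(\pi,\pi')$. The lemma follows once $4|\Gamma|/n\le\varepsilon/8$. ∎

### A.2 Proof of Lemma 3

Suppose that such a cover exists. We use singular cohomology with coefficients in the field $\mathbb Z_p$. Let $a_i\in H^1(C_i)$ assign to a loop the winding number of $w_i$ modulo $p$.

**The restriction of $a_i$ to $U_i\cap C_i$ extends to $U_i$.** We work on one path component $U$ of $U_i$. If $U$ misses $C_i$, take the zero class.

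Otherwise, condition 2 shows that $\mathbb Z_p$ acts freely on some fiber over $U$. Path lifting gives equivariant bijections between fibers. Hence every fiber over $U$ consists of the same number $d$ of free orbits, and $1\le d<p$.

Choose $d$ orbit representatives in each fiber. Given a path in $U$, lift it from each of the representatives at its start. The lifts end in distinct orbits, and the $j$-th lift ends at the translate of a representative by some $n_j\in\mathbb Z_p$. Assign to the path the value $b=\sum_jn_j$. This value is additive under concatenation and invariant under homotopies that fix endpoints. Thus $b$ is a 1-cocycle on $U$.

Consider a loop in $U\cap C_i$ along which $w_i$ has winding number $\nu$. Let $o_1,\dots,o_d$ be the representatives at its base point. The lift from $o_j$ ends at $n_j\cdot o_{\varsigma(j)}$ for a permutation $\varsigma$. Along this lift, $\xi$ is a continuous $p$-th root of $w_i/|w_i|$, so

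$$\zeta^{n_j}\xi(o_{\varsigma(j)})=\zeta^\nu\xi(o_j).$$

Multiplying over $j$ gives $b=d\nu$ in $\mathbb Z_p$. Since $d$ is invertible modulo $p$, the class of $d^{-1}b$ is the required extension.

**Cup products.** Let $c_i\in H^2(B,C_i)$ be the coboundary of $a_i$. It is the pullback of a generator of $H^2$ of the $i$-th disc relative to its collar. By the relative Künneth formula,

$$c_1\smile\cdots\smile c_r\ne0\quad\text{in }H^{2r}(B,\,C_1\cup\dots\cup C_r). \tag{3}$$

By the extension above, $c_i$ restricts to zero in $H^2(U_i,U_i\cap C_i)$. By excision, it restricts to zero in $H^2(U_i\cup C_i,C_i)$. The exact sequence of the triple then shows that $c_i$ is the image of some $\tilde c_i\in H^2(B,U_i\cup C_i)$.

The sets $U_i\cup C_i$ are open and cover $B$. Hence the product of the $\tilde c_i$ lies in $H^{2r}(B,B)=0$. Its image is the product in (3), a contradiction. ∎

### A.3 Proof of Lemma 4

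Choose the constants in the following order:

$$\beta=\frac{\delta^3}2,\quad \kappa=\frac\beta{24},\quad q=\Big\lceil\frac{16}{\kappa^2}\Big\rceil,\quad \eta=\frac\beta{4q^2},\quad \ell=\Big(1+\frac1\eta\Big)^q,\quad M=\lceil4\ell\rceil .$$

Let $r=\lfloor M+2M^2/\beta^2\rfloor+1$, and let $p$ be a prime with $M<p\le2M$. Both are at most $\exp(O(\delta^{-7}))$.

Let $\mathcal C=[N]\times\Gamma$, with $\Gamma$ acting on the second factor. For $c=(a,g)$, put $O_c=gO_a$ and $\gamma_c=\gamma_a+g$. Suppose that the conclusion fails. Then

$$x\in O_c\cap O_{c'}\quad\Longrightarrow\quad\max_{h\in\Gamma_x}\Pr[\gamma_c-\gamma_{c'}=h]\ge\delta. \tag{4}$$

We will construct the cover that Lemma 3 excludes.

Let $\lambda_x$ be the probability distribution on $\mathcal C$ with weights proportional to $\operatorname{dist}(x,X\setminus O_c)$, where the distance to the empty set is taken to be 1. It is continuous in $x$, is supported on $\{c:x\in O_c\}$, and satisfies $\lambda_{gx}(gc)=\lambda_x(c)$.

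Define $\psi:X\to X$ by keeping the argument of each coordinate and replacing its modulus $s$ by $\min\{1,(3s-1)_+\}$. This map is continuous and equivariant. Every element of $\Gamma_x$ fixes $\psi(x)$, and $\psi(x)_i=x_i/|x_i|$ when $|x_i|>2/3$.

**Step 1: a finite auxiliary graph.** Only the joint law of the $\gamma_a$ matters, so we may assume that the probability space $\Omega$ is finite, with all points of positive mass. Let $\mathcal K$ be the compact convex set of functions $f:\Omega\times\Gamma\to[0,1]$ with $\sum_hf(\omega,h)\le1$ for every $\omega$. Put

$$\langle f,f'\rangle=\mathbb E_\omega\sum_hf(\omega,h)f'(\omega,h),\qquad (gf)(\omega,h)=f(\omega,h-g).$$

For $f,f'\in\mathcal K$ we have $\|f\|\le1$, and the numbers $\langle f,gf'\rangle$, $g\in\Gamma$, are nonnegative with sum at most one. A random variable $\gamma$ defines $F(\gamma)\in\mathcal K$ by $F(\gamma)(\omega,h)=\mathbf 1[\gamma(\omega)=h]$. We have $F(\gamma+g)=gF(\gamma)$ and $\langle F(\gamma),F(\gamma')\rangle=\Pr[\gamma=\gamma']$.

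Let $\Gamma$ act diagonally on $\mathcal K\times X$, and use the invariant metric

$$d\big((f,y),(f',y')\big)=\max\big\{\|f-f'\|/\kappa,\ 2p\,\|y-y'\|_\infty\big\}.$$

Choose a finite $\Gamma$-invariant subset $\mathcal Z$ of $\{(f,y):\|f\|\ge\beta\}$ such that every point of this set is within $1/2$ of $\mathcal Z$. Call $z,z'\in\mathcal Z$ *adjacent*, written $z\sim z'$, if $d(z,z')<4$. In particular, $z\sim z$.

For $z=(f,y)$ and $z'=(f',y')$ in $\mathcal Z$,

$$\#\{g\in\Gamma:\ d(z,gz')<12\}\le2/\beta^2. \tag{5}$$

Indeed, each such $g$ has $\|f-gf'\|<\beta/2$, and so $\langle f,gf'\rangle\ge\|f\|(\|f\|-\beta/2)\ge\beta^2/2$.

**Step 2: a score on the auxiliary graph.** For $\mathbf c=(c_1,\dots,c_q)\in\mathcal C^q$, let $\mathcal L(\mathbf c)$ be the set of vectors

$$\frac1q\sum_{j\in I}F(\gamma_{c_j}+h_j),$$

where $\emptyset\ne I\subseteq[q]$ and the shifts satisfy $\Pr[\gamma_{c_{\min I}}-\gamma_{c_j}=h_j]\ge\eta$ for all $j\in I$. Each shift has at most $1/\eta$ possible values, so $1\le|\mathcal L(\mathbf c)|\le\ell$. Also $\mathcal L(g\mathbf c)=g\mathcal L(\mathbf c)$.

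With $\chi(s)=\min\{1,(2-s)_+\}$, define the *score* of $z\in\mathcal Z$ at $x$ by

$$D_x(z)=\mathbb E_{\mathbf c\sim\lambda_x^{\otimes q}}\ \chi\Big(d\big(z,\ \Gamma\cdot(\mathcal L(\mathbf c)\times\{\psi(x)\})\big)\Big).$$

It is continuous in $x$ and satisfies $D_{gx}(z)=D_x(z)=D_x(gz)$. We may therefore also write $D_w$ for $w\in B$.

**Step 3: at every $x$, some vertex has score at least $1/2$.** Draw $c\sim\lambda_x$ and $\omega_0,\omega_1\in\Omega$ independently. For $c'\in\mathcal C$, put $h(c')=(\gamma_c-\gamma_{c'})(\omega_0)$. Call $c'$ *accepted* if $h(c')\in\Gamma_x$ and $(\gamma_c-\gamma_{c'})(\omega_1)=h(c')$. Define

$$V(c')=\mathbf 1[c'\text{ accepted}]\,F\big(\gamma_{c'}+h(c')\big),\qquad f=\mathbb E_{c'\sim\lambda_x}V(c')\in\mathcal K .$$

Averaging over $(c,\omega_0,\omega_1)$ and using (4), we get

$$\mathbb E\|f\|\ge\mathbb E\langle f,F(\gamma_c)\rangle=\mathbb E_{c,c'}\sum_{h\in\Gamma_x}\Pr[\gamma_c-\gamma_{c'}=h]^3\ge2\beta .$$

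Since $\|f\|\le1$, we have $\|f\|\ge\beta$ with probability at least $\beta$.

Now draw $\mathbf c\sim\lambda_x^{\otimes q}$ independently. Call it *bad* if some difference $\gamma_{c_j}-\gamma_{c_{j'}}$ takes the same value at $\omega_0$ and $\omega_1$, and takes this value with probability less than $\eta$. For fixed $\mathbf c,j,j'$, the probability of this event is a sum of squares of point probabilities below $\eta$, so it is at most $\eta$. Hence $\mathbf c$ is bad with probability at most $q^2\eta=\beta/4$.

We can therefore fix $(c,\omega_0,\omega_1)$ such that $\|f\|\ge\beta$ and the conditional probability that $\mathbf c$ is bad is at most $1/4$.

Let $\hat f=q^{-1}\sum_jV(c_j)$. Since $\mathbb E\|\hat f-f\|^2\le1/q$, Markov's inequality gives $\Pr[\|\hat f-f\|>\kappa/2]\le1/4$. Thus, with probability at least $1/2$, the sample is not bad and $\|\hat f-f\|\le\kappa/2$. Consider such a sample.

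The set $I$ of accepted indices is nonempty, because $\kappa/2<\beta$. Let $j_0=\min I$. For $j\in I$, the element $h_j=h(c_j)-h(c_{j_0})$ is the value of $\gamma_{c_{j_0}}-\gamma_{c_j}$ at both $\omega_0$ and $\omega_1$. It therefore has probability at least $\eta$. It follows that $\hat f\in h(c_{j_0})\mathcal L(\mathbf c)$. Since $h(c_{j_0})\in\Gamma_x$ fixes $\psi(x)$,

$$(\hat f,\psi(x))\in\Gamma\cdot\big(\mathcal L(\mathbf c)\times\{\psi(x)\}\big).$$

Choose $z\in\mathcal Z$ within $1/2$ of $(f,\psi(x))$. This choice does not depend on the sample, and $z$ is within 1 of $(\hat f,\psi(x))$ for every sample as above. Hence $D_x(z)\ge1/2$.

**Step 4: at every $x$, some threshold is regular.** Fix distinct numbers $\theta_1,\dots,\theta_r\in(1/4,1/2)$. Consider the induced subgraphs

$$S_i(x)=\{z:D_x(z)>\theta_i\}\ \subseteq\ \bar S_i(x)=\{z:D_x(z)\ge\theta_i\}.$$

Call $i$ *regular at $x$* if both of the following hold.

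- **(R1)** Every vertex of $\bar S_i(x)$ is adjacent to a vertex of $S_i(x)$.
- **(R2)** Vertices of $S_i(x)$ that are connected in $\bar S_i(x)$ are connected in $S_i(x)$.

Fix $x$, and scan $S=\{z:D_x(z)\ge1/4\}$ in order of decreasing score. Keep a vertex if it is adjacent to no translate of a previously kept vertex. Let $z_1,\dots,z_s$ be the kept vertices.

Their orbits are at mutual distance at least 4. Thus any one orbit in $\mathcal K\times X$ is at distance less than 2 from at most one $z_a$. Since $|\mathcal L(\mathbf c)|\le\ell$, this gives $\sum_aD_x(z_a)\le\ell$, and so $s\le M$.

By construction, every $z\in S$ is adjacent to a translate $gz_a$ whose score is at least that of $z$. Choose one and call it the *anchor* of $z$.

Consider the triples $(a,b,g)$ for which $S$ contains a walk $z_a\sim z\sim z'\sim gz_b$. By (5), there are at most $2M^2/\beta^2$ of them. Define the *height* of a triple as the maximum, over such walks, of the least score on the walk. By the choice of $r$, some $\theta_i$ differs from all the heights and from all the scores $D_x(z_a)$. We claim that this $i$ is regular.

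The anchor of a vertex in $\bar S_i(x)$ has score at least $\theta_i$, hence greater than $\theta_i$. This proves (R1).

For (R2), let $z\sim z'$ lie in $\bar S_i(x)$, with anchors $gz_a$ and $g'z_b$. The triple $(a,b,g'-g)$ has height at least $\theta_i$, hence greater than $\theta_i$. So the two anchors are connected in $S_i(x)$. Apply this to each step of a path in $\bar S_i(x)$ with endpoints in $S_i(x)$. The endpoints are adjacent to their anchors, so (R2) follows.

**Step 5: the covering spaces.** Let $U_i\subseteq B$ be the set of points at which $i$ is regular. By Step 4, these sets cover $B$.

Let $w\in U_i$. Since $\mathcal Z$ is finite and the scores are continuous, all $w'$ near $w$ satisfy

$$S_i(w)\subseteq S_i(w')\subseteq\bar S_i(w')\subseteq\bar S_i(w).$$

For any set between $S_i(w)$ and $\bar S_i(w)$, the inclusion of $S_i(w)$ induces a bijection on connected components. It is surjective by (R1) and injective by (R2). It follows that (R1) and (R2) hold at $w'$, so $U_i$ is open. It also follows that inclusion identifies the components of $S_i(w)$ with those of $S_i(w')$, equivariantly.

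Let $\tilde Y_i$ be the set of pairs $(w,P)$, where $w\in U_i$ and $P$ is a component of $S_i(w)$. Each $z\in\mathcal Z$ defines a local section, which sends $w$ to the component of $z$ wherever $D_w(z)>\theta_i$. Two such sections that agree at a point agree near it. With the topology defined by these sections, the identifications above are local trivializations. Thus $\tilde Y_i\to U_i$ is a finite covering space on which $\Gamma$ acts by deck transformations.

Let $Y_i$ be its quotient by the subgroup $\{g:g_i=0\}$. This is a covering space with an action of $\mathbb Z_p$. Its fibers are nonempty by Step 3. Each component of $S_i(w)$ contains a translate of a kept vertex, so each fiber has at most $M<p$ orbits. This is condition 1 of Lemma 3.

Finally, let $w\in U_i\cap C_i$ be the image of $x$, and let $z=(f,y)\in S_i(w)$. Since $D_x(z)>0$, there is $g\in\Gamma$ with $\|y-g\psi(x)\|_\infty<1/p$. Hence $y_i$ is at distance less than $1/p$ from a $p$-th root of $w_i/|w_i|$.

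Distinct roots are at distance at least $2\sin(\pi/p)\ge4/p$, so this root is unique. The coordinates $y_i$ of adjacent vertices differ by less than $2/p$, so adjacent vertices select the same root. The root therefore depends only on the component of $z$. It varies continuously with $w$, and it is multiplied by $\zeta^{g_i}$ when $z$ is replaced by $gz$. It thus defines the function $\xi$ required by condition 2. This contradicts Lemma 3. ∎

### A.4 Proof of Theorem 1

Apply Lemma 4 with $\delta=\varepsilon/(2R)$ to obtain $p$ and $r$. Put $t=4rp^r$ and $J=\lceil1/\varepsilon\rceil^R+1$. Let $\mathcal D_n$ be the union of the $J$ families given by Lemma 2. By (P3), it has at most $J(pn^4)^r\le n^t$ members for large $n$. We also assume $4t/n^2\le\varepsilon/4$. Fix $R$ linearizations, with embeddings $\Phi^1,\dots,\Phi^R$.

**A close pair in each family.** Fix a family and omit its index. By (P2) and compactness, $X$ has an open cover $O_1,\dots,O_N$ with points $x^a\in O_a$ such that:

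- each $O_a$ has $\ell_\infty$-diameter at most $1/p$;
- $G_x$ differs from $G_{x^a}$ in at most $t/2$ pairs for all $x\in O_a$.

Choose $\rho\in[R]$ uniformly, and draw a node $k$ of the $\rho$-th reference according to its weights. Then, independently for each $a$, draw a node $\varphi_a$ of $G_{x^a}$ from the normalized $k$-th row of its plan. Let $\gamma_a$ be the $\Gamma$-coordinate of $\varphi_a$, or $0$ if $\varphi_a$ is an extra node. Let $a,b,g,g',x$ be given by Lemma 4.

We first check that $a\ne b$. If $a=b$, then $(-g)x$ and $(-g')x$ both lie in $O_a$. A nontrivial rotation moves a coordinate of modulus greater than $1/3$ by more than $1/p$. Hence $g-g'\in\Gamma_x$. But $(\gamma_a+g)-(\gamma_b+g')$ then equals $g-g'$ with probability one, contrary to the conclusion of Lemma 4.

By (P1), each of $G_{gx^a}$ and $G_{g'x^b}$ differs from $G_x$ in at most $t/2$ pairs. In particular, $\mathrm{ed}(G_{x^a},G_{x^b})\le t$.

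Let $\pi^\rho$ be the law of $(g+\varphi_a,\,g'+\varphi_b)$ conditioned on $\rho$. It lies in $\Pi(\mu,\mu)$, and for $h\in\Gamma_x$,

$$m_h(\pi^\rho)\le R\,\Pr\big[(\gamma_a+g)-(\gamma_b+g')=h\big]<\varepsilon/2 .$$

Since $a\ne b$, the nodes $\varphi_a$ and $\varphi_b$ are independent given $\rho$ and $k$, so (2) applies. Changing one edge in one argument changes $Q$ by at most $4/n^2$. Using (P1) and Lemma 2, we get for every $\rho$

$$\big\langle\Phi^\rho_{G_{x^a}},\Phi^\rho_{G_{x^b}}\big\rangle=Q(G_{gx^a},G_{g'x^b};\pi^\rho)\le Q(G_x,G_x;\pi^\rho)+\frac{4t}{n^2}\le\varepsilon .$$

Thus the $j$-th family contains graphs $G_j,G_j'$ with $\mathrm{ed}(G_j,G'_j)\le t$ and $\langle\Phi^\rho_{G_j},\Phi^\rho_{G'_j}\rangle\le\varepsilon$ for all $\rho$.

**A distant graph.** Consider the $J$ vectors $\big(\|\Phi^\rho_{G'_j}\|^2\big)_{\rho\in[R]}$ in $[0,1]^R$. By the pigeonhole principle, two of them, with indices $j\ne l$, differ by at most $\varepsilon$ in every coordinate. Put $G=G_j$, $G'=G'_j$ and $H=G'_l$.

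Claim 1 holds by construction. The graphs $G$ and $H$ belong to different families, so Lemma 2 and (1) give claim 2. Lemma 2 and (2) also give $|\langle\Phi^\rho_G,\Phi^\rho_H\rangle|\le\varepsilon/4$. Therefore

$$\|\Phi^\rho_G-\Phi^\rho_H\|^2\le\|\Phi^\rho_G\|^2+\|\Phi^\rho_{G'}\|^2+\frac{3\varepsilon}2\le\|\Phi^\rho_G-\Phi^\rho_{G'}\|^2+\frac{7\varepsilon}2 .$$

Multiplying by $\alpha/4$ gives claim 3. ∎

### A.5 Proofs of the Results in Section 4

**Proof of Corollary 5.** For the lower bounds, apply Theorem 1 with $R=1$ to a linearization with error $E$. Then

$$\alpha(1/2-\varepsilon)-E\le\mathrm{linearFGW}_\alpha(G,H)\le\mathrm{linearFGW}_\alpha(G,G')+\alpha\varepsilon\le E+\alpha\varepsilon+2\alpha t/n^2,$$

so $E\ge\alpha/4-\alpha\varepsilon-o(1)$.

In the non-splitting case, $\mathrm{linearFGW}_\alpha(G,G')\ge\alpha(1/2-2\varepsilon)$, while $\mathrm{FGW}_\alpha(G,G')=o(1)$.

For the one-node reference, $T_G$ is the density $d_G=n^{-2}\sum_{u,u'}\mathbf A^G_{uu'}$. Hence $\mathrm{linearFGW}_\alpha(G,G')=o(1)$, and so $\mathrm{linearFGW}_\alpha(G,H)\le\alpha\varepsilon+o(1)$, while $\mathrm{FGW}_\alpha(G,H)\ge\alpha(1/2-\varepsilon)$.

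Since $\varepsilon$ is arbitrary, the three lower bounds follow.

For the upper bounds, put $s_G=d_G(1-d_G)\le1/4$. Jensen's inequality and the product coupling give

$$(d_G-d_H)^2\le\mathrm{FGW}_\alpha(G,H)/\alpha\le(d_G-d_H)^2+s_G+s_H. \tag{6}$$

For the one-node reference, $\mathrm{linearFGW}_\alpha/\alpha$ equals the left side of (6), so its error is at most $\alpha/2$. With this reference, claims 1 and 3 of Theorem 1 force $\mathrm{FGW}_\alpha(G,H)\le\alpha(1/2+\varepsilon)+o(1)$. This proves that the constant $1/2$ cannot be increased.

Next take the edgeless reference with zero features and uniform weights on the node set $\prod_{G\in\mathfrak G_n}V(G)$. Let the plan for $G$ send each reference node to its $G$-coordinate. This linearization is non-splitting. Under $\sigma\otimes\sigma$, the $T_G$ are independent, with means $d_G$ and variances $s_G$. For $G\ne H$, the value $\mathrm{linearFGW}_\alpha/\alpha$ therefore equals the right side of (6), and the error is at most $\alpha/2$.

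Finally, replace each of these plans by a convex combination with $\sigma\otimes\mu$. This preserves the means and the independence of the $T_G$. By continuity, the coefficient can be chosen so that $T_G$ has variance $s_G/2$. For $G\neq H$, the value $\mathrm{linearFGW}_\alpha/\alpha$ is then the midpoint of the two sides of (6), and the error is at most $\alpha/4$. ∎

**Proof of Corollary 6.** We may assume $c\le1$. Theorem 1 with $R=1$ and $\varepsilon=c/8$ gives

$$\mathrm{linearFGW}_\alpha(G,G')\ge\alpha\big(c(1/2-\varepsilon)-\varepsilon\big)\ge\alpha c/4 .$$

Join $G$ to $G'$ by at most $t$ single-edge changes. The square root of $\mathrm{linearFGW}_\alpha$ satisfies the triangle inequality, so one step has $\mathrm{linearFGW}_\alpha\ge\alpha c/(4t^2)$. That step has $\mathrm{FGW}_\alpha\le2\alpha/n^2$. This proves the first claim and the lower bound $\Omega(n^2)$.

For the upper bound, Pikhurko [17] proved that the normalized edit distance between graphs of equal order is at most an absolute constant times its fractional version. In our notation this reads $2\,\mathrm{ed}(G,H)/n^2\le C\,\mathrm{FGW}_\alpha(G,H)/\alpha$. Non-isomorphic graphs thus have $\mathrm{FGW}_\alpha=\Omega(\alpha/n^2)$. Any non-splitting linearization satisfies $\mathrm{FGW}_\alpha\le\mathrm{linearFGW}_\alpha\le\alpha$, so its ratio is $O(n^2)$. ∎

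**Proof of Proposition 7.** Label $G$ uniformly at random, and reveal the status of each pair of nodes independently with probability $q_n=(\ln n)^2/n$. Let $P_G$ be the law of the resulting pattern in $\{0,1,?\}^{\binom n2}$. Put $\Psi_n(G)=\sqrt{P_G}$, which is a unit vector.

Align $G$ and $H$ so that they differ in $\mathrm{ed}(G,H)$ pairs, and use the same randomness for both. Their patterns differ with probability at most $q_n\,\mathrm{ed}(G,H)$. Hence

$$\|\Psi_n(G)-\Psi_n(H)\|^2\le\|P_G-P_H\|_1\le2q_n\,\mathrm{ed}(G,H).$$

If $\mathrm{FGW}_\alpha(G,H)\ge\alpha\varepsilon$, then any two labelings of $G$ and $H$ differ in at least $\varepsilon n^2/2$ pairs. A union bound over the labelings of $H$ gives

$$P_G(\operatorname{supp}P_H)\le n!\,e^{-q_n\varepsilon n^2/2}=o(1).$$

By the Cauchy-Schwarz inequality, $\langle\Psi_n(G),\Psi_n(H)\rangle\le P_G(\operatorname{supp}P_H)^{1/2}=o(1)$. ∎
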